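\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbb}

\title{The Problem of Axiomatizing Hyper-Carnapian Inductive Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brian Skyrms proposed to accommodate analogical inference by taking finite mixtures of Carnap's inductive methods. We show that these hyper-Carnapian methods can be derived from postulates about observations. The main postulate weakens Johnson's sufficientness postulate: samples with the same coarse description may lead to different coarse predictions, but these predictions span at most $r$ dimensions. We assume exchangeability, and that every property of positive probability is almost surely instantiated. On a standard Borel space in which single outcomes have probability zero, the postulate then holds exactly for the mixtures of at most $r$ Carnapian methods (Dirichlet processes or i.i.d.\ laws). For a fixed finite set of at least three outcomes, we find all methods that satisfy it for some $r$. Their priors consist of finitely many atoms and a finite linear combination of Dirichlet kernels, with complex parameters allowed, and of their parameter derivatives. The prior is not assumed to have a density.
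\end{abstract}

\section{Introduction}

Much of the appeal of Carnap's inductive logic comes from a theorem that goes back to W.~E.~Johnson. A few qualitative judgements about observations fix the numerical form of learning from experience. One of these judgements excludes reasoning by analogy, however, and most of the systems designed to restore analogy came without a theorem of this kind. Huttegger \cite[\S 4]{Huttegger} poses the problem of finding axioms for them. In this paper we solve it for the first system on his list, the hyper-Carnapian logic of Skyrms \cite{Skyrms}, whose methods are the finite mixtures of Carnap's.

We recall Johnson's theorem in \S\ref{johnson} and describe the problem in \S\ref{problem}. In \S\ref{extend} we introduce a sufficientness postulate that leaves room for finitely many respects of analogy. The results are stated in \S\ref{results}. They assume exchangeability and that every possible property is almost surely instantiated. If outcomes can be subdivided without limit, the postulate characterizes the hyper-Carnapian methods. For a fixed finite set of at least three outcomes it characterizes a somewhat larger class, which we determine explicitly. The proofs take up \S\S\ref{three}--\ref{space}.

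\section{Johnson's Theorem}\label{johnson}

By an inductive method we mean the law $\mb P$ of an infinite exchangeable sequence $X_1,X_2,\ldots$ of outcomes. The outcomes lie in a finite set $\{1,\ldots,k\}$ or, more generally, in a standard Borel space $S$, which plays the role of Carnap's attribute space \cite{Carnap}. A method is \emph{Carnapian} if there are a weight $\lambda\in(0,\infty]$ and a probability measure $\gamma$ such that
\begin{equation}\label{carnap}
\mb P[X_{N+1}\in A\mid X_1,\ldots,X_N]=\frac{n_A+\lambda\gamma(A)}{N+\lambda},
\end{equation}
where $n_A$ counts the past outcomes in $A$. In the finite case we require $\gamma$ to be positive on every outcome. For $\lambda=\infty$ the trials are i.i.d.\ with law $\gamma$. For $\lambda<\infty$ the prior in de Finetti's representation is the Dirichlet distribution, or Dirichlet process, with parameter $\lambda\gamma$ \cite{BM}.

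Johnson's sufficientness postulate makes the predictive probability of an outcome $i$ a function of $i$, $n_i$ and $N$. If there are at least three outcomes and all samples have positive probability, it implies \eqref{carnap} \cite{Johnson,Zabell}. In terms of the unknown chances $p=(p_1,\ldots,p_k)$, the postulate says that $p_i$ is independent of the ratios of the other chances. Statisticians call this neutrality, and they found the corresponding characterization of the Dirichlet distribution independently \cite{DR,Fabius}. There are versions for the Dirichlet process as well \cite{BW,Doksum,Lo}.\footnote{See \cite{FP} for a survey of predictive characterizations.} These results are the closest predecessors of ours. They concern the case $r=1$ of what follows.

\section{The Problem of Axiomatizing Analogical Inference}\label{problem}

Under Johnson's postulate it cannot matter whether the outcomes other than $i$ were similar to $i$. Skyrms \cite{Skyrms} therefore considered finite mixtures of Carnapian methods, which he called \emph{hyper-Carnapian}. Each component expresses a hypothesis about which outcomes go together, and observing one outcome supports a similar one by shifting weight among the hypotheses. Festa \cite{Festa} developed the proposal further. In statistics the same priors are familiar as finite mixtures of Dirichlet distributions or processes \cite{Antoniak,DH}.

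This construction does not say which judgements about observations commit an agent to a hyper-Carnapian method. Axioms have been given for some other analogical methods, by di Maio \cite{Maio}, by Maher \cite{Maher} for two binary predicates, and by Huttegger \cite{Huttegger} for a linear rule with several types of trials. They do not cover Skyrms' class.

There are two obstacles. First, finite mixtures of Dirichlet distributions are dense in the set of all priors \cite{DH}. Any equation between sample probabilities that holds for all of them thus holds for every exchangeable method. An equational postulate has to depend on the number of components. Second, the classical proofs depend on there being a single component. Johnson's argument shows that predictive probabilities are linear in the counts, which is false for mixtures. Arguments from neutrality factor a density or its moments, and a sum of products does not factor.

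\section{Extending Sufficientness}\label{extend}

We use the following strengthening of regularity.

\medskip
\noindent\textbf{Instantiation.} If $\mb P[X_1\in A]>0$, then almost surely $X_n\in A$ for some $n$.
\medskip

\noindent This is the familiar Carnapian feature that nontrivial universal generalizations have probability zero. Consider first $k$ outcomes, each of positive probability. Instantiation then says that the prior $\mu$ is carried by the open simplex $\Delta_k$.

Let $\pi$ be a partition of the outcomes. The \emph{coarse description} of a sequence of outcomes records only the cell of $\pi$ in which each term lies. The \emph{forecast} of a finite sample is the conditional law, given the sample, of the coarse description of the future. We say that $\pi$ has \emph{order} at most $r$ if the forecasts of any $r+1$ samples with the same coarse description are linearly dependent.

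\medskip
\noindent\textbf{$r$-Sufficientness.} Every partition has order at most $r$.
\medskip

\noindent On a general space $S$, the postulate is required of each method with finitely many outcomes that arises from a finite measurable partition of $S$, null cells being discarded.

The postulate can be put without linear algebra. From any $r+1$ samples with the same coarse description one can form two disjoint groups, so that some lottery over the first group gives the same forecast as some lottery over the second. The details that the coarse description omits may be relevant, but in at most $r-1$ independent respects. The postulate does not say what these respects are, nor that they are the same for different partitions or sample sizes. It mentions neither chances nor hidden hypotheses. Formally, it says that the $(r+1)$-minors vanish in the matrices
\begin{equation}\label{minors}
\big(\,\mb P[\text{sample } e \text{, followed by the coarse string } f]\,\big)_{e,f},
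\end{equation}
where $e$ ranges over the samples with a given coarse description. If $\pi_i$ is the partition into $\{i\}$ and its complement, Johnson's postulate says that every $\pi_i$ has order one.

To translate the postulate into a statement about priors, we say that a finite signed measure on a product of two spaces has \emph{rank} $r$ if it is a sum of $r$, and no fewer, products $a_s\otimes b_s$. Integrating bounded functions of the second variable against it produces measures on the first space, and these form its \emph{left factor space}. The rank is the dimension of this space, and the $a_s$ are a basis. (Given a basis, one finds the $b_s$ by integrating dual functions of the first variable.) The right factor space is defined symmetrically. We use the same terms for functions of two variables.

\begin{lemma}\label{rank}
Let $\mu$ be carried by $\Delta_k$, and put $T=(p(A))_{A\in\pi}$ and $I=(p(\cdot\mid A))_{A\in\pi}$. The order of $\pi$ equals the rank of the law of $(T,I)$.
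\end{lemma}

\begin{proof}
Put $\nu_g=\mb E[g(I);T\in\cdot\,]$. A sample with $N_A$ outcomes in cell $A$ has likelihood $g(I)\prod_A T_A^{N_A}$, where $g$ is a monomial of degree $N_A$ in each $I_A$. The de Finetti measure of its forecast is proportional to $\prod_A T_A^{N_A}\,\nu_g$. Moments determine signed measures on a simplex, and the product is positive. So the forecasts for a given coarse description span a space of the same dimension as the corresponding $\nu_g$. The monomials in question span all polynomials of degree at most $N_A$ in each $I_A$. These spaces increase with the $N_A$, and their union is dense in $L^1$ of the law of $I$. Hence the order is the dimension of the left factor space.
\end{proof}

\section{A Foundation for Hyper-Carnapian Inductive Logic}\label{results}

Under a Carnapian method $T$ and $I$ are independent. A mixture of $r$ such methods that satisfies instantiation is therefore $r$-sufficient. Our two theorems go in the opposite direction. The first is set where Johnson's theorem is, and it uses only his partitions $\pi_i$.

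\begin{theorem}\label{finite}
Consider an exchangeable method with $k\ge3$ outcomes, each of which almost surely occurs. The partitions $\pi_1,\ldots,\pi_k$ all have finite order if and only if the prior is the sum of finitely many point masses and a measure with density
\begin{equation}\label{form}
\varphi(p)=\sum_{s=1}^{m}Q_s(\log p_1,\ldots,\log p_k)\prod_{i=1}^k p_i^{\alpha_{si}-1},
\end{equation}
where the $Q_s$ are complex polynomials and the $\alpha_{si}$ are complex numbers with positive real parts. Either summand may be absent. In this case the method is $r$-sufficient for some $r$.
\end{theorem}

Apart from the contribution of the point masses, the probability of a sample is thus a finite linear combination of the Carnapian expressions $\prod_i\Gamma(n_i+\alpha_i)/\Gamma(N+\sum_i\alpha_i)$ and their derivatives with respect to $\alpha$.

The extra freedom in \eqref{form} is needed. The densities proportional to $-\log p_1$, to $2+\cos(\log p_1)$ and to $1-p_1^{\sqrt2}$ are all of this form, and none is a finite mixture of Dirichlet densities, by Lemma \ref{indep} below. The freedom disappears when the postulate continues to hold as the outcomes are subdivided.

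\begin{theorem}\label{atomless}
Consider an exchangeable method on a standard Borel space $S$ that satisfies instantiation and has $\mb P[X_1=z]=0$ for all $z\in S$. For every $r\ge1$, the method is $r$-sufficient if and only if it is a mixture of at most $r$ Carnapian methods.
\end{theorem}

A \emph{subdivision} of a method with $k$ outcomes is an exchangeable method on $\{1,\ldots,k\}\times[0,1]$ under which single points have probability zero and the first coordinates follow the given method.

\begin{corollary}
A method with $k\ge2$ outcomes, each of positive probability, is hyper-Carnapian with at most $r$ components if and only if it has a subdivision that satisfies instantiation and $r$-sufficientness.
\end{corollary}

\begin{proof}
To subdivide a mixture, multiply each $\gamma$ by Lebesgue measure. For the converse, apply Theorem \ref{atomless} and project. Instantiation makes each $\gamma$ positive on all $k$ outcomes.
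\end{proof}

This is the desired axiomatization. Skyrms' hypotheses, their Carnapian form and the positivity of their weights all follow from the postulates. The number of hypotheses also gets an observational meaning: in Theorem \ref{atomless} it is the largest order of a partition.

Partitions with many cells are essential in Theorem \ref{atomless}. Let $\gamma$ be atomless, draw $Z$ from a nonconstant density $g$ relative to $\gamma$, and then draw a Dirichlet process $P$ with parameter $\lambda\gamma+\delta_Z$. Every two-cell partition has order at most two, because $T$ and $I$ are independent given the cell of $Z$. But this prior has the nonconstant density $\int g\,dP$ relative to the Dirichlet process with parameter $\lambda\gamma$. It is not hyper-Carnapian, since distinct Carnapian methods with atomless $\gamma$ are mutually singular \cite{KH}.

Theorem \ref{finite} also bears on two other topics in \cite{Huttegger}. One is Reichenbach's axiom, which requires predictive probabilities to converge to limiting relative frequencies. A nonzero density \eqref{form} is analytic and so has full support, which implies the axiom \cite{PV}. Under the assumptions of Theorem \ref{finite}, then, a method of finite order satisfies Reichenbach's axiom unless its prior is finitely supported. The other topic is Maher's method \cite{Maher}. Its prior has an atomless part on the surface where the two predicates are independent. So one of its partitions $\pi_i$ has infinite order, even though the method mixes only two hypotheses.

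\section{Three Outcomes}\label{three}

Let $\mathcal E_k$ be the space of functions \eqref{form} on $\Delta_k$ with arbitrary complex exponents. We need a standard fact about such functions.\footnote{For Dirichlet densities, the splitting of linear relations according to exponents modulo integers is also used by Nguyen and Gupta \cite{NG}, who study identifiability.}

\begin{lemma}\label{indep}
Let $\ell_1,\ldots,\ell_n$ be affine functions with distinct zero hyperplanes, all positive on an open set. The functions $\prod_j\ell_j^{\beta_j}(\log\ell_j)^{m_j}$, with $0\le\operatorname{Re}\beta_j<1$ and integers $m_j\ge0$, are linearly independent over the rational functions.
\end{lemma}

\begin{proof}
By analytic continuation around the hyperplanes, a relation persists when $2\pi i\nu_j$ is added to each $\log\ell_j$, for any $\nu\in\mb Z^n$. The functions $\prod_j e^{2\pi i\beta_j\nu_j}\nu_j^{m_j}$ of $\nu$ are linearly independent.
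\end{proof}

Write the points of $\Delta=\Delta_3$ as $(x,y,z)$, and put
\[
u=\frac{y}{1-x},\qquad v=\frac{x}{1-y}.
\]
Each of the two \emph{systems} $(x,u)$ and $(y,v)$ identifies $\Delta$ with $(0,1)^2$. We call the level sets of the four coordinates \emph{leaves}. In the $(x,y)$-plane the leaves of $y,u,v,x$ through a point are line segments with slopes $0,-u,-1/v,\infty$. Hence any two of the four coordinates map $\Delta$ diffeomorphically onto an open set. Moreover, the leaves of the two systems alternate as one turns around a point. Both theorems rest on the following proposition.

\begin{proposition}\label{triangle}
A finite positive measure $\mu$ on $\Delta$ that has finite rank in both systems is the sum of finitely many point masses and a measure with density in $\mathcal E_3$.
\end{proposition}

Call two random variables \emph{quasi-independent} if their joint law is absolutely continuous with respect to a product of finite measures or, equivalently, with respect to the product of its marginals. This property survives conditioning on an event of positive probability. The next lemma uses ideas from the theory of generalized characters and quasi-invariant measures; compare \cite{HMP}.

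\begin{lemma}\label{sc}
If $U+V+W=0$ and any two of these real random variables are quasi-independent, then the law of $U$ has no singular continuous part.
\end{lemma}

\begin{proof}
Otherwise we may condition so that the law $\nu$ of $U$ is singular and continuous. A random variable that is almost surely a function of $U$ and also of $V$ is quasi-independent of itself, and hence discrete. So the events common to $U$ and $V$, modulo null sets, form an atomic $\sigma$-field. We condition on an atom to make it trivial.

Any real sequence $\xi_n$ has a subsequence along which $e^{i\xi_nU},e^{i\xi_nV},e^{i\xi_nW}$ have weak limits $\chi_U,\chi_V,\chi_W$ in $L^2$. Quasi-independence gives $\overline{\chi_W}=\chi_U\chi_V$ and the two analogous equations. The three moduli are at most one, so they coincide and take only the values $0$ and $1$. They are measurable with respect to both $U$ and $V$, and therefore constant. Thus either all three limits vanish, or all three sequences converge in norm.

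We claim that $\mb Ee^{i\xi V}\to0$ as $|\xi|\to\infty$. If not, $e^{i\xi_nU}$ converges in norm for some $|\xi_n|\to\infty$. Let $G$ be the $L^2$-closure of the multiplicative group $\{e^{i\xi U}:\xi\in\mb R\}$. If $\|e^{i\xi U}-1\|_2\le1$ then $\operatorname{Re}\hat\nu(\xi)\ge1/2$. By the dichotomy these elements form a relatively compact set, so $G$ is locally compact. Weil's lemma says that a continuous homomorphism from $\mb R$ to a locally compact group is either a topological isomorphism onto its image or has relatively compact image \cite[(9.1)]{HR}. The sequence $\xi_n$ excludes the first case. Hence $G$ is compact and $\hat\nu$ is almost periodic. Then $|\hat\nu|^2$ has positive mean, and $\nu$ has an atom by Wiener's theorem. This contradiction proves the claim.

Let $\rho(h)$ be the Hellinger affinity of $\nu$ and its translate by $h$. Since $\nu$ is singular, Fubini's theorem gives $\rho=0$ Lebesgue almost everywhere. Define $\rho_\delta$ in the same way from the convolution of $\nu$ with a Gaussian of variance $\delta$. Affinity does not decrease under convolution and is weakly upper semicontinuous, so $\rho_\delta\to\rho$ pointwise as $\delta\to0$. By Plancherel's theorem, $\rho_\delta$ is the Fourier transform of a probability measure $m_\delta$. Since $\rho=0$ almost everywhere, $m_\delta\to0$ vaguely. If $V'$ is an independent copy of $V$, the claim now gives
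\[
\mb E\rho(V-V')=\lim_{\delta\to0}\int|\mb Ee^{i\xi V}|^2\,m_\delta(d\xi)=0 .
\]
So the translates of $\nu$ by $V$ and $V'$ are almost surely mutually singular. The conditional law of $U+V$ given $V$ is absolutely continuous with respect to the first of them. It also has a density $q(V,\cdot)$ with respect to the law $\eta$ of $U+V=-W$. Therefore $0=\mb E\int q(V,w)q(V',w)\,\eta(dw)=\int(\mb Eq(V,w))^2\,\eta(dw)=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{triangle}]
We may take $\mu$ to be a probability measure. Steps 1 and 2 deal with its singular part. Step 3 finds an open set on which the density is analytic, Steps 4 and 5 identify the density there, and Step 6 extends the identification to $\Delta$.

\medskip
\noindent\emph{Step 1. There is no singular continuous part.}
For a set $s$ of coordinates, cut each of them into dyadic intervals of length $2^{-n}$, and let $\mu_n^s(\omega)$ be the mass of the resulting cell that contains $\omega$. For two coordinates $s,t$ put $L_n^{st}=\mu_n^s\mu_n^t/\mu_n^{st}$. By the martingale form of the Lebesgue decomposition, $L_n^{st}$ has a finite limit $\mu$-almost surely, and $s,t$ are quasi-independent exactly if this limit is almost surely positive. That is the case for $(x,u)$ and $(y,v)$.

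On a compact set $K\subset\Delta$, all coordinates are Lipschitz functions of $(s,t)$. So each $(s,t)$-cell contains at most $C_K$ of the $(x,u,y,v)$-cells that meet $K$, and
\[
\mu\big(K\cap\{\mu_n^{xuyv}<\varepsilon\mu_n^{st}\}\big)\le C_K\varepsilon .
\]
Since $\mu_n^{xuyv}\le\mu_n^{s't'}$, all ratios $\mu_n^{st}/\mu_n^{s't'}$ are bounded in probability. The identity
\[
L_n^{xu}L_n^{yv}=L_n^{xy}L_n^{uv}\,\frac{\mu_n^{xy}\mu_n^{uv}}{\mu_n^{xu}\mu_n^{yv}}
\]
then shows that $(x,y)$ and $(u,v)$ are quasi-independent pairs. The same argument applies to $(x,v)$ and $(y,u)$. Now apply Lemma \ref{sc} to
\[
\log x=\log(1-y)+\log v,\qquad \log y=\log(1-x)+\log u .
\]
None of the four marginals has a singular continuous part. Neither do the factors of $\mu$, which are absolutely continuous with respect to the marginals.

Split each factor into its discrete and absolutely continuous parts, and expand. In the system $(x,u)$, the mixed terms form an atomless measure on countably many $x$- and $u$-leaves. Such a leaf meets each $y$- and $v$-leaf at most once, so the expansion in $(y,v)$ shows that $\mu$ is discrete on it. The mixed terms therefore vanish, and likewise in the other system. Thus $\mu$ is the sum of a discrete and an absolutely continuous measure, each of finite rank in both systems.

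\medskip
\noindent\emph{Step 2. There are finitely many atoms.}
Write the mass of a point as $a(x)\cdot b(u)=c(y)\cdot d(v)$, where $a,b,c,d$ are summable vector-valued functions and both representations are shortest. Choose finitely many $u_j$ such that the $b(u_j)$ form a basis. There is a constant $C$ such that for every $x$, one of the points $(x,u_j)$ has coordinates $y,v$ with
\[
|a(x)|\le C\,|c(y)|\,|d(v)| .
\]
For fixed $j$, both $y$ and $v$ are injective functions of $x$. So $C|c(y)|<1$ and $C|d(v)|<1$, apart from finitely many exceptional $x$. If $x$ is not exceptional and $a(x)\ne0$, it follows that $|c(y)|$ and $|d(v)|$ both exceed $|a(x)|$. Treat $b,c,d$ in the same way.

Let $\Lambda$ be the multiplicative group generated by $t$ and $1-t$, for the finitely many chosen and exceptional values $t$. We claim that $t,1-t\in\Lambda$ whenever one of the four functions is nonzero at $t$. By summability, if there is a counterexample there is one at which the norm of the function is largest. It is not exceptional, so the other three coordinates of the associated point satisfy the claim. If the function is $a$, then $x=(1-y)v$ and $1-x=y/u$ lie in $\Lambda$. If it is $b$, then $u=y/(1-x)$ and $1-u=(1-y)(1-v)/(1-x)$ lie in $\Lambda$. The other two cases are symmetric, and the claim follows. By the unit equation theorem, $t+t'=1$ has only finitely many solutions in a finitely generated subgroup of $\mb C^*$ \cite{Lang}. So there are finitely many atoms.

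\medskip
\noindent\emph{Step 3. The density is analytic somewhere.}\footnote{Gaining regularity by integrating a functional equation is a classical technique; see \cite{Jarai}.}
The density satisfies
\begin{equation}\label{fe}
\varphi=a(x)\cdot b(u)=c(y)\cdot d(v)
\end{equation}
almost everywhere, with new, locally integrable, factors. Choose an open $(x,u)$-rectangle on which the rank of $\varphi$ is least. Among the open $(y,v)$-rectangles inside it, again choose one of least rank. If a rank is zero, $\varphi$ vanishes on an open set and we are done. Otherwise we pass to shortest representations on these rectangles. By minimality, the components of each of $a,b,c,d$ are then linearly independent on every subinterval.

Fix a point of the inner rectangle. The quadratic form
\[
\frac{dx^2}{x}+\frac{dy^2}{y}+\frac{dz^2}{z}
=\frac{dx^2}{x(1-x)}+\frac{(1-x)\,du^2}{u(1-u)}
=\frac{dy^2}{y(1-y)}+\frac{(1-y)\,dv^2}{v(1-v)}
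\]
is diagonal in both systems. For this step only, change each coordinate affinely so that the point becomes the origin and the Jacobian matrix between the systems is orthogonal there. Its entries are nonzero, so they have modulus less than one. Choose $\theta<1$ and a small interval $J=[-\delta,\delta]$ such that all first partial derivatives of both coordinate changes have modulus at most $\theta$ on $J^2$. Put $\varepsilon=(1-\theta)\delta$. If one coordinate of a system lies in $J$ and the other in $[-\varepsilon,\varepsilon]$, then both coordinates of the other system lie in $J$.

Take a smooth vector function $\psi$, supported in $(-\varepsilon,\varepsilon)$, whose components are dual to those of $b$. For almost every $x\in J$,
\[
a(x)=\int\psi(u)\;\big(c(y(x,u))\cdot d(v(x,u))\big)\,du .
\]
With the three analogous equations, this reads $f=B(f,f)$, where $f=(a,b,c,d)\in L^1(J)$ and $B$ is bilinear. For arbitrary $g,h$ we have
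\[
\|B(g,h)\|_1\le C\|g\|_1\|h\|_1,\qquad
\|B(g,h)\|_{C^n}+\|B(h,g)\|_{C^n}\le C_n\|g\|_{C^n}\|h\|_1 .
\]
The first bound follows by changing systems. The second follows by taking the argument of $h$ as the variable of integration. Given $n$, write $f=g+h$, with $g$ smooth and $\|h\|_1$ so small that $L=B(\cdot,h)$ has norm less than one on both $L^1$ and $C^n$. Then $f=B(f,g)+Lf$, so $f=\sum_jL^jB(f,g)\in C^n$. Hence $f$ is smooth and \eqref{fe} holds pointwise near the origin.

We can now replace $\psi$ by finitely many point evaluations. Each component of $f$ becomes a linear combination of products $(f_i\circ g_1)(f_j\circ g_2)$, where $g_1,g_2:J\to J$ are analytic and have derivatives bounded by $\theta$. For large $K$, the nonconstant parts of their Taylor series at all points of $J$ are majorized by $G(t)=\theta t/(1-Kt)$. Put
\[
m_j=\max_i\sup_J\frac{|f_i^{(j)}|}{j!},\qquad M_n(t)=\sum_{j\le n}m_jt^j .
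\]
Composing Taylor series gives $M_n(t)\le CM_n(G(t))^2$ for $0\le t<1/K$, with $C$ independent of $n$. Fix $\kappa\in(1,1/\theta)$, and $t_0>0$ such that $0\le G(\kappa t)\le t$ on $[0,t_0]$. On this interval, for $n\ge N$,
\[
M_n(t)\le M_N(t)+\kappa^{-N}M_n(\kappa t)\le M_N(t)+C\kappa^{-N}M_n(t)^2 .
\]
Choose $N$ with $C\kappa^{-N}(m_0+2)^2<1$, and then $t_1\in(0,t_0]$ with $M_N(t_1)\le m_0+1$. The continuous function $M_n$ starts at $m_0$ and cannot take the value $m_0+2$ on $[0,t_1]$. Hence $\sum_jm_jt_1^j<\infty$, and $f$ is analytic.

\medskip
\noindent\emph{Step 4. Analytic continuation.}
Let $\varphi_0$ be the analytic germ just found. We use the following observation twice. When a germ of finite rank in a coordinate system is continued along a path, its factors continue along the projections of the path. Indeed, vanishing of minors, and hence the rank, is preserved under continuation. Shortest representations on overlapping rectangles differ by a constant invertible matrix, so they can be matched successively.

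If $\varphi_0$ is analytic on a rectangle of one system, the observation extends it to the smallest rectangle of the other system containing the first. Alternate between the systems. The union of the rectangles obtained is a rectangle in both systems. It has no side within $\Delta$, since leaves of different systems are transversal. So $\varphi_0$ extends to $\Delta$, with finite rank in both systems. We write $a,b,c,d$ for its factors.

Now let the variables be complex. As base point take $x=y=g^2$, $u=v=g$, where $g=(\sqrt5-1)/2$. For each coordinate, fix a universal covering of $\mb C\setminus\{0,1\}$ by the unit disc that sends $0$ to the base value. Consider the curves parametrized by $y$ and by $u$, respectively, through
\[
(x,u)=\big(1-\sqrt y,\ \sqrt y\big),\qquad
(y,v)=\Big(1-\sqrt{1-u},\ \frac1{1+\sqrt{1-u}}\Big),
\]
and the two curves obtained by interchanging the systems. Since $g^2=1-g$, all four pass through the base point. The eight functions on the right-hand sides are holomorphic on the disc. Each omits $0$, $1$ and one of $-1,2,\frac12$. They therefore lift to self-maps of the disc that fix $0$ and are not onto. By Schwarz's lemma, these lifts strictly decrease the modulus of every nonzero point.

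Let $R>0$ be the largest radius, at most $1$, up to which all of $a,b,c,d$ are holomorphic on their discs. If $R<1$, the eight lifts map a disc of some radius $R'>R$ into the disc of radius $R$. Then $\varphi_0=a\cdot b$ continues along the first curve over the disc of radius $R'$. By the observation, $c$ extends to that disc. The other curves do the same for $a,b,d$, which is a contradiction. So all four factors continue along every path in $\mb C\setminus\{0,1\}$.

Let $\Omega=\{(x,y)\in\mb C^2:xyz\ne0\}$, where $z=1-x-y$. The two systems identify $\Omega_1=\Omega\setminus\{x=1\}$ and $\Omega_2=\Omega\setminus\{y=1\}$ with $(\mb C\setminus\{0,1\})^2$. Hence every branch of $\varphi_0$ reached within $\Omega_1\cap\Omega_2$ continues along all paths in $\Omega_1$ and along all paths in $\Omega_2$. A path in $\Omega_j$ with ends in the intersection is homotopic in $\Omega_j$ to a path in the intersection. It follows that $\varphi_0$ continues along all paths in $\Omega_1\cup\Omega_2=\Omega\setminus\{(1,1)\}$ and, by Hartogs' theorem, in $\Omega$.

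\medskip
\noindent\emph{Step 5. The function $\varphi_0$ belongs to $\mathcal E_3$.}
The complement of three affine lines in general position has fundamental group $\mb Z^3$ \cite{Hattori}. Let $\tau_1,\tau_2,\tau_3$ denote continuation around $x=0$, $y=0$, $z=0$. In the system $(x,u)$, they are given by the loops of $x$ about $0$, of $u$ about $0$, and of $u$ about $1$. The loop of $x$ about $1$ gives $\tau_2\tau_3$.

Let $\mathcal A,\mathcal B$ be the factor spaces of the germ $\varphi_0$ in this system. Since $\tau_2\tau_3$ can be performed by moving $x$ alone or by moving $u$ alone, all $(\tau_2\tau_3)^n\varphi_0$ lie in the finite-dimensional space $\mathcal A\otimes\mathcal B$. The other system gives the corresponding statement for $\tau_1\tau_3$. These two operators commute, so the orbit of $\varphi_0$ under the group they generate spans a finite-dimensional space. This orbit contains $(\tau_1\tau_2^{-1})^n\varphi_0$, whose left factor space is $\tau_1^n\mathcal A$. So the spaces $\tau_1^n\mathcal A$ span a finite-dimensional space, and so do the germs $\tau_1^n\varphi_0\in\tau_1^n\mathcal A\otimes\mathcal B$. As $\tau_1,\tau_1\tau_3,\tau_2\tau_3$ generate $\mb Z^3$, the branches of $\varphi_0$ span a finite-dimensional space.

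Let the column $\Phi$ be a basis of this space, and write $\tau_j\Phi=e^{2\pi iN_j}\Phi$ with commuting matrices $N_j$. The entries of $x^{-N_1}y^{-N_2}z^{-N_3}\Phi$ are single-valued holomorphic functions on $\Omega$. They have finite rank in both systems, since the elements of $\mathcal E_3$ do and since sums and products preserve finite rank. It suffices to show that such a function $\psi$ is a Laurent polynomial in $x,y,z$.

Take shortest representations \eqref{fe} of $\psi$. The factors are linear combinations of restrictions of $\psi$ to leaves, so they are single-valued and holomorphic on $\mb C\setminus\{0,1\}$. Choose points $u_j$ near $\frac34$ and $y_j$ near $\frac12$ at which the values of $b$ and of $c$ form bases. For small $|x|$ and $|v|$,
\[
|a(x)|\le C\max_j\Big|d\Big(\frac{x}{1-(1-x)u_j}\Big)\Big|,\qquad
|d(v)|\le C\max_j|a((1-y_j)v)| .
\]
Hence $|a(x)|\le C^2\sup\{|a(x')|:\frac32|x|\le|x'|\le3|x|\}$. Iterating gives $|a(x)|=O(|x|^{-N})$ for some $N$. So $\psi$ has at most a pole along $x=0$, away from finitely many points.

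In the homogeneous coordinates $(x_0:x_1:x_2:x_3)=(-1:x:y:z)$, which sum to zero, the two systems amount to the pairs of ratios $(x_0:x_1,\ x_2:x_3)$ and $(x_0:x_2,\ x_1:x_3)$. The double transpositions of $\{0,1,2,3\}$ preserve $\Omega$ and both systems, and they permute the four lines $x_j=0$ transitively. So $\psi$ has at most a pole along each of these lines. By Hartogs' theorem, $(x_0x_1x_2x_3)^N\psi$ is entire and homogeneous for large $N$, and hence a polynomial.

\medskip
\noindent\emph{Step 6. The density equals $\varphi_0$ almost everywhere.}
The difference $\varphi-\varphi_0$ has representations \eqref{fe}. Let $Z$ be the largest open set on which it vanishes almost everywhere. This set is not empty. Call a half-leaf issuing from a point $\omega\in\Delta$ \emph{free} if an initial segment of it, with $\omega$ removed, lies in $Z$.

Suppose that $\omega=(x_0,u_0)$ and that the half-leaf $\{u=u_0,\ x<x_0\}$ is free. Let $W_\varepsilon$ be the smallest subspace containing $b(u)$ for almost all $u$ within $\varepsilon$ of $u_0$. By finite dimensionality, $W_\varepsilon$ is constant for $\varepsilon\le\varepsilon_0$. Near each point of the free segment, $a(x)$ almost everywhere annihilates some $W_\varepsilon$, and hence $W_{\varepsilon_0}$. So $Z$ contains all points near $\omega$ with $x<x_0$. Because the leaves of the two systems alternate, the two half-leaves adjacent to the given one are then free.

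The same reasoning applies to each of the eight half-leaves at $\omega$. If one is free, all are, and then $\omega\in Z$. Consequently $Z$ contains every leaf that it meets, and $Z=\Delta$.
\end{proof}

\section{Finitely Many Outcomes}\label{many}

\begin{proof}[Proof of Theorem \ref{finite}]
For any partition, substituting $p_i=T_AI_A(i)$ in \eqref{form} gives a finite sum of products, and the Jacobian depends on $T$ alone. By Lemma \ref{rank}, this proves sufficiency and the last assertion.

For necessity, we first show by induction on $k$ that $\mu$ consists of finitely many atoms and a density in $\mathcal E_k$. Proposition \ref{triangle} covers $k=3$. For $k\ge4$, put $x=p_1$ and $y=p_2$, define $u,v$ as before, and let
\[
q=\frac{(p_2,\ldots,p_k)}{1-p_1},\qquad w=\frac{(p_3,\ldots,p_k)}{1-p_1-p_2}.
\]
Thus $q$ is equivalent to $(u,w)$. For bounded $g\ge0$, let $\mu_g$ be the law of $(x,y)$ weighted by $g(w)$. It has finite rank in both systems, and its factors in $x$ and in $y$ lie in finite-dimensional spaces that do not depend on $g$. By Proposition \ref{triangle}, it consists of a density $\varphi_g\in\mathcal E_3$ and of atoms, which are among the finitely many atoms of the law of $(x,y)$.

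The restrictions of the $\varphi_g$ to $u$-leaves lie in a fixed finite-dimensional space of analytic functions of $x$. They satisfy the linear differential equation given by the Wronskian of that space. In the coordinates $(u,v)$ this is an equation in $\partial_v$, with analytic coefficients independent of $g$. The $v$-leaves similarly give an equation in $\partial_u$. At a point where both leading coefficients are nonzero, these equations express every derivative of high enough order through derivatives of lower order. So a fixed finite set of Taylor coefficients determines any linear combination of the $\varphi_g$. Hence the $\mu_g$ span a finite-dimensional space. In other words, $\mu$ has finite rank between $(x,y)$ and $w$.

It follows that the law of $q$, weighted by a bounded nonnegative function of $p_1$, has finite rank between $u$ and $w$. The index $2$ may be replaced by any $j\ne1$, so the induction hypothesis applies to these weighted laws. They span the right factor space of $\mu$ in the coordinates $(p_1,q)$. The left factor space is spanned by those of the $\mu_g$. Its elements consist of finitely many atoms and a density in $\mathcal E_2$.

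Expand $\mu$ in these factors. The mixed terms form an atomless measure on the set where $p_1$ or $q$ takes one of finitely many values. On this set each pair $(p_1,p_j)$ lies in a Lebesgue null set, so by Proposition \ref{triangle} it almost surely takes one of finitely many values. The mixed terms therefore vanish. What remains is finitely many atoms and a density that is a finite sum of products of powers and logarithms of $p_1,\ldots,p_k,1-p_1$. By symmetry there is a similar expression with $1-p_2$ in place of $1-p_1$. Compare the two by Lemma \ref{indep}. Logarithms and non-integer powers of $1-p_1$ must cancel, and the rational coefficients have no pole along $p_1=1$. So the density $\varphi$ lies in $\mathcal E_k$.

It remains to arrange that the exponents have positive real parts. Write $\varphi$ as a sum of terms $R(p)\prod_ip_i^{\alpha_i-1}(\log p_i)^{m_i}$, where $R$ is a polynomial that does not vanish identically on any facet, and where distinct terms differ in $m$ or in the class of $\alpha$ modulo $\mb Z^k$. Let $\beta$ be the least value of $\operatorname{Re}\alpha_1$. As $p_1\to0$ with $q$ fixed,
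\[
\varphi=p_1^{\beta-1}\big(H(\log p_1,q)+o(1)\big),
\]
where $H(s,q)$ is a linear combination of functions $e^{i\xi s}s^j$ with real $\xi$. The coefficients are analytic in $q$, and by Lemma \ref{indep} on $\Delta_{k-1}$ they do not all vanish. Thus, for almost every $q$, the integral of $|H(\cdot,q)|$ over $[s,s+1]$ does not tend to zero as $s\to-\infty$. Integrability of $\varphi$ forces $\beta>0$. The same holds for the other indices, and expanding the polynomials $R$ gives \eqref{form}.
\end{proof}

\section{Subdivisible Outcomes}\label{space}

\begin{proof}[Proof of Theorem \ref{atomless}]
We noted in \S\ref{results} that the mixtures are $r$-sufficient. Assume conversely that the method is $r$-sufficient, and let $P$ be the random measure of de Finetti's theorem. We may take $S=[0,1]$. A set $B$ of positive probability can be split into arbitrarily many such sets. By instantiation, the restriction of $P$ to $B$ is almost surely not carried by a finite set. In particular, infinitely many distinct values appear.

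\medskip
\noindent\emph{Step 1. Adding marks.}
Attach to each distinct value in the sequence an independent uniform mark in $[0,1)$. The marked sequence is exchangeable. Its directing measure $P^*$ is obtained by marking the atoms of $P$ and multiplying the diffuse part by Lebesgue measure. So $P^*(B\times J)>0$ almost surely, for $B$ of positive probability and $J$ an interval of positive length.

Let $(B_i)$ be a finite partition of $S$, and cut $[0,1)$ into equal intervals $J_1,\ldots,J_m$. We claim that the marked method with outcomes $B_i\times J_j$ is $r$-sufficient. Take successively finer finite partitions of $S$ that separate points, and give their cells independent uniform labels in $\{1,\ldots,m\}$. Together with $(B_i)$, each labelling defines a finite partition of $S$, whose method is $r$-sufficient. The probability of a given sample under this method depends on the labelling. Its mean tends to the probability under the marked method. Its variance tends to zero, because two independent samples almost surely have no value in common. So all sample probabilities converge along some sequence of labellings. The minors of \eqref{minors} then vanish in the limit, which proves the claim.

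Now apply Lemma \ref{rank} and refine the partitions. For every finite partition of $S\times[0,1)$ into finite unions of sets $B\times J$, where $J$ has rational endpoints, the law of
\[
T=(P^*(A))_A,\qquad I=(P^*(\cdot\mid A))_A
\]
has rank at most $r$.

\medskip
\noindent\emph{Step 2. Groups of equal size are equally likely to recur.}
Ties divide a sample into blocks of equal values. For positive integers $n=(n_1,\ldots,n_K)$ with sum $N$, fix a partition of $\{1,\ldots,N\}$ into blocks of these sizes. For bounded $h$ on $S^K$, let $\Pi(n;h)$ be the expectation of $h$, evaluated at the values of the blocks, on the event that the ties form this partition. Let $e_j$ be the $j$th unit vector. We claim that
\begin{equation}\label{groups}
\sum_{j\in G}\Pi(n+e_j;h)=\sum_{j\in G'}\Pi(n+e_j;h)
\end{equation}
whenever $G$ and $G'$ are disjoint sets of blocks with the same total size $a$.

Use the partition into the strips $S\times J_j$, with $m\ge\max(5,r+2)$. Permuting the strips preserves the law of $P^*$. So the left factor space of $(T,I)$ is a representation of the symmetric group on $m$ letters, of dimension less than $m-1$. For $m\ge5$, every irreducible representation of such small dimension is one-dimensional. Even permutations therefore act trivially. In particular, the law of $(T,I)$ is unchanged when $(12)(34)$ is applied to $T$ alone.

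Add to the event defining $\Pi(n;h)$ the requirement that the blocks in $G$ have marks in $J_1$, those in $G'$ in $J_2$, and all others in $J_5$. The conditional expectation given $P^*$ has the form $Y=T_1^aT_2^aT_5^{N-2a}F(I)$. Hence $\mb E[YT_1]=\mb E[YT_2]$. The next observation has its mark in $J_1$ if it repeats a block in $G$, or if it is new and receives such a mark. Thus
\[
m^K\,\mb E[YT_1]=\sum_{j\in G}\Pi(n+e_j;h)+\frac1m\,\Pi((n,1);h\otimes1),
\]
and similarly for $T_2$ and $G'$. This proves \eqref{groups}.

\medskip
\noindent\emph{Step 3. The relative chances of three observed values are uniform.}
Fix $K\ge3$, sizes $n_4,\ldots,n_K$, and $h\ge0$. Consider a sample with block sizes $(1,1,1,n_4,\ldots,n_K)$. Let $\kappa$ be the law, on this event and weighted by $h$, of the $P$-masses $w=(w_1,w_2,w_3)$ of the first three values. Then
\begin{equation}\label{moments}
\Pi(n;h)=\int w_1^{n_1-1}w_2^{n_2-1}w_3^{n_3-1}\,d\kappa .
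\end{equation}
Put $s=w_1+w_2+w_3$. For a Borel set $H\subset(0,1]$, let $\kappa_H$ be the law of $p=w/s$ under $\kappa$ on $\{s\in H\}$. We show that $\kappa_H$ is a multiple of Lebesgue measure.

Apply \eqref{groups} with $G=\{1,2\}$, $G'=\{3\}$ and $n_3=n_1+n_2$. Sum over all ways of adding $l$ observations that avoid the first three values. This gives
\[
\int(w_1w_3)^i(w_2w_3)^j\,w_3(w_1+w_2-w_3)\,(1-s)^l\,d\kappa=0\qquad(i,j,l\ge0).
\]
We may therefore replace $(1-s)^l$ by any bounded function of $s$, and we obtain
\[
\int(p_1p_3)^i(p_2p_3)^j\,p_3(1-2p_3)\,d\kappa_H=0 .
\]
So the image of $p_3(1-2p_3)\kappa_H$ under $p\mapsto(p_1p_3,p_2p_3)$ vanishes. The fibre over $(0,0)$ consists of the side $p_3=0$ and the vertex $(0,0,1)$, so this vertex has no mass. For $K=3$ and $h=1$, this says that $P$ almost surely does not have both an atom and a diffuse part. Every $\kappa_H$ is therefore carried by the open triangle $\Delta$. There the fibres are the orbits of the involution $\sigma_3$ that replaces $p_3$ by $1-p_3$ and preserves $p_1/p_2$. It follows that $p_3\kappa_H$ is invariant under $\sigma_3$. Likewise $p_j\kappa_H$ is invariant under the corresponding involution $\sigma_j$, for $j=1,2$.

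Next we check that $\kappa_H$ has finite rank. Fix $a=n_1+n_2$ and take $n_3=1$. Form $Y$ as in Step 2, but with blocks $1$ and $2$ marked in $J_1$, block $3$ in $J_2$, and the others in $J_5$. The matrix with rows $(n_1,n_2)$, columns $(i,j)$ and entries $m^K\mb E[YT_1^iT_2^j]$ has rank at most $r$. A new value receives a mark in a given strip with probability $1/m$. So, as $m\to\infty$, the entries tend to
\[
\int w_1^{n_1-1}w_2^{n_2-1}(w_1+w_2)^i\,w_3^j\,d\kappa .
\]
Let $a\to\infty$ and argue as in Lemma \ref{rank}. On $\{s>0\}$, the measure $\kappa$ has rank at most $r$ between $w_1/(w_1+w_2)$ and $(w_1+w_2,w_3)$. Hence $\kappa_H$ has finite rank between $p_1/(p_1+p_2)$ and $p_3$. The same holds with the indices permuted.

By Proposition \ref{triangle}, $\kappa_H$ consists of finitely many atoms and a density $\varphi\in\mathcal E_3$. The set of atoms is invariant under each $\sigma_j$. So is $\varphi$, because $\sigma_j$ preserves $p_j$ times Lebesgue measure.

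Both $\sigma_2$ and $\sigma_3$ preserve each arc $\{p_2p_3=c\}$ in $\Delta$. In the parameter $t=p_3$ they act as the distinct M\"obius involutions $t\mapsto ct/(t-c)$ and $t\mapsto1-t$, each of which exchanges the ends of the arc. Their product fixes both ends and is not the identity, so all its orbits on the arc are infinite. Hence there are no atoms.

To determine $\varphi$, write $p=((1-t)u,(1-t)(1-u),t)$, so that $\varphi(t,u)=\varphi(1-t,u)$. Let $\tau_j$ add $2\pi i$ to $\log p_j$. Continuing the identity in $t$ around $0$ gives
\[
(\tau_3\varphi)(t,u)=(\tau_1\tau_2\varphi)(1-t,u).
\]
Continuing it instead in $u$ around $0$ and $1$ shows that the right-hand side equals $(\tau_1\tau_2\varphi)(t,u)$. Thus $\tau_3\varphi=\tau_1\tau_2\varphi$. Together with the permuted equations, this gives $\tau_j^2\varphi=\varphi$ for all $j$. By Lemma \ref{indep}, $\varphi$ is a Laurent polynomial in the $\sqrt{p_j}$. On each arc it is therefore an analytic algebraic function that takes one value infinitely often, and so it is constant there. The same is true of the arcs $\{p_1p_3=c\}$. The two families are transversal where $p_3\ne\frac12$, so $\varphi$ is constant.

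\medskip
\noindent\emph{Step 4. The method is a mixture of Carnapian methods.}
Insert the moments of the uniform distribution in \eqref{moments}. The set $\{s=0\}$ contributes only if $n_1=n_2=n_3=1$. So $\Pi(n;h)/\prod_j(n_j-1)!$ depends on $n_1,n_2,n_3$ only through their sum. Since this applies to any three blocks,
\begin{equation}\label{gibbs}
\Pi(n;h)=V_{N,K}(h)\prod_{j=1}^K(n_j-1)!
\end{equation}
for $K\ge3$, where the measure $V_{N,K}$ on $S^K$ is symmetric by exchangeability. For $K=1$ the formula is trivial. For $K=2$, waiting for the third value gives
\[
\Pi((n_1,n_2);h)=\sum_{i,j\ge0}\binom{i+j}{i}\,\Pi((n_1+i,n_2+j,1);h\otimes1),
\]
and \eqref{gibbs} follows from Vandermonde's identity for rising factorials.

Let $Z_1,Z_2,\ldots$ be the distinct values in order of appearance. By \eqref{gibbs} they are exchangeable given the whole pattern of ties. So they are i.i.d.\ with law $\gamma$, given this pattern and their limiting empirical measure $\gamma$. In \eqref{gibbs}, let $h$ be a continuous function of the empirical measure of the block values. The resulting form of the partition weights is inherited by smaller samples, through the recursion $V_{N,K}=NV_{N+1,K}+V_{N+1,K+1}$. Letting the size of the larger sample tend to infinity, we see that given $\gamma$ the ties form an exchangeable partition with probabilities $v_{N,K}\prod_j(n_j-1)!$.

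By a theorem of Gnedin and Pitman \cite[Theorem 12]{GP}, every such partition is a mixture of Ewens partitions with parameters $\lambda\in[0,\infty]$. Here $\lambda$ is the limit of the number of blocks divided by $\log N$, so it is determined by the pattern of ties. The value $\lambda=0$ means a single block and is excluded. An Ewens partition whose blocks carry i.i.d.\ values from $\gamma$ is exactly the method \eqref{carnap}. So, given $(\lambda,\gamma)$, the method is Carnapian. The measure $\gamma$ is atomless because the $Z_j$ are distinct.

\medskip
\noindent\emph{Step 5. There are at most $r$ components.}
For a finite partition $(B_i)$ of $S$, put $\alpha_i=\lambda\gamma(B_i)$ if $\lambda<\infty$, and $\alpha_i=-\gamma(B_i)$ if $\lambda=\infty$. Along a generating sequence of partitions, these vectors determine $(\lambda,\gamma)$. Suppose that the law of $(\lambda,\gamma)$ is not carried by $r$ points. Then, for some partition, the law of $\alpha$ has $r+1$ points in its support. So does the law of $\beta=\sum_it_i\alpha_i$, for suitable rationals $t_i\in(0,\frac12)$.

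Consider the partition into $A=\bigcup_iB_i\times[0,t_i)$ and its complement. A Dirichlet process with atomless parameter almost surely determines that parameter \cite{KH}. Hence $P^*(\cdot\mid S\times[\frac12,1))$, and with it $I$, determines $(\lambda,\gamma)$. The conditional law of $P^*(A)$ given $I$ is therefore $\mathrm{Beta}(\beta,\lambda-\beta)$ if $\beta>0$, and the point mass at $-\beta$ if $\beta<0$. Such laws are linearly independent for distinct values of $\beta$; for the Beta laws this is clear from their behavior at $0$. But by Step 1 these conditional laws almost surely lie in a fixed space of dimension at most $r$. This is a contradiction.
\end{proof}

\section{Conclusion}

Skyrms introduced finite mixtures as a convenient way of building analogy into an exchangeable method. Given exchangeability, instantiation and unlimited subdivision, they are the only methods for which the details of a sample matter in boundedly many respects. With a fixed set of three or more outcomes, finitely many respects still force a prior assembled from point masses and Dirichlet kernels.

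Our results settle Huttegger's question for Skyrms' system. They do not address the non-exchangeable systems on his list, and in Theorem \ref{finite} we have not determined how many terms a given order permits. For the hyper-Carnapian methods, however, the commitments of an agent can now be stated, as they can for Carnap's, entirely in terms of predictions from finite samples.

\end{document}
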